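# How Far Can Feature-Importance Pairing Be Improved? Entropy versus Robustness in Pairwise Tabular Watermarks

Claude

*Autonomous unpublished manuscript*

## Abstract

The tabular watermark of Ngo et al. hides its signal in a random pairing of the $2n$ columns. A user who keeps only the $k$ most important columns destroys every pair that straddles the cutoff. We study how much entropy a pairing can have for a given expected loss at each cutoff, assuming the importance order is known. We prove a family of lower bounds on the loss that hold for every pairing routine. For every importance vector $p$ with $\ln(1/\min_i p_i)=o(n)$, pairing by priority sampling meets one of these bounds up to $o(n)$. We then bound the possible improvement over PAIR, the original routine. For all $n$ and $p$, no routine with as much entropy lowers the geometric-mean number of pairs spanning a column by more than a factor of $4$, and this constant is best possible. For slowly decaying geometric weights, the best possible gain in mean loss tends to $4\ln 2/e\approx1.02$. Finally, sharpening the weights stochastically increases the number of surviving pairs, which settles an open problem of Ngo et al.

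## 1 Introduction

Synthetic tables are routinely shared for training models, and a watermark lets their provider recognize them later. A recipient, however, rarely uses a table as delivered. One of the first steps is usually feature selection, which discards the columns that matter least for the task. A useful watermark has to survive this step.

Ngo et al. [2026] split the columns into $(key,value)$ pairs and use each key column to decide how its value column is perturbed. A pair provides evidence only while both of its columns are present. Pairing the columns in order of importance loses at most one pair across any cutoff, but anyone who knows that order can predict the pairing. A uniform pairing is the hardest to predict, but it typically has $\Theta(n)$ pairs across the middle cutoff. Their routine PAIR is a compromise: it samples columns without replacement, in proportion to importance, and pairs consecutive draws.

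Little has been proved about this compromise. Ngo et al. leave open even whether PAIR always retains as many pairs as uniform pairing in expectation. We answer that question, but our main concern is the comparison with the *best* routine that is equally random.

### 1.1 Our Contributions

Throughout, feature selection keeps the top $k$ columns of an importance order known to the provider. The cutoff $k$ is not known.

**The optimal trade-off.** (1) **Lower bound:** Every routine satisfies an explicit family of inequalities between its entropy and its expected numbers of broken pairs (Theorem 4.1). (2) **Matching construction:** PAIR can be implemented by sorting scaled exponential variables. We replace them by uniform variables. Whenever $\ln(1/\min_i p_i)=o(n)$, no routine that retains as many pairs in expectation at every cutoff exceeds the resulting entropy by more than $o(n)$ (Theorem 4.2 and Corollary 4.3).

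**The position of PAIR.** (3) **All weights:** PAIR is within a factor $4$ of optimal in the geometric-mean number of pairs spanning a column, and $4$ cannot be lowered (Theorem 4.4). (4) **Geometric weights:** For $p_i\propto e^{-i/w}$ with $1\ll w\ll n/\ln n$, its mean loss can be reduced by the factor $4\ln2/e+o(1)$ without losing entropy, and by no more (Theorem 4.5). (5) **Monotonicity:** At every cutoff, PAIR retains stochastically more pairs as its weights are sharpened. In particular, it dominates uniform pairing (Theorem 4.6).

## 2 Related Work

Red/green watermarks for text [Kirchenbauer et al., 2023] were adapted to tables by He et al. [2024] and Zheng et al. [2024]. The column pairing studied here is due to Ngo et al. [2026]. Their Appendix G.2 compares PAIR with uniform pairing one draw at a time, and gives sufficient conditions for the comparison to hold in expectation. That argument counts only the first pair drawn, so it needs $k=O(\sqrt n)$. Xia et al. [2026] also rely on a hidden pairing, of row clusters rather than columns. We know of no earlier entropy bound or optimality result for these routines.

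The closest mathematical work is that of Butucea et al. [2015], who find the maximum-entropy copula with a given diagonal section. This is a continuous analogue of fixing the expected number of surviving pairs at each cutoff. In two dimensions their optimal density has the form $a(\min)\,b(\max)$. Our kernel $K$ below has the same form, and the elementary Theorem 4.4(a) is a discrete counterpart of their entropy formula. What is new here is the analysis of the law of the whole matching produced by sorting independent scores. In particular, we bound its entropy from below.

Sorting scaled uniform variables is known as sequential Poisson or priority sampling [Ohlsson, 1998; Duffield et al., 2007]. A similar change from Gumbel to exponential noise improves private selection [McKenna and Sheldon, 2020; Ding et al., 2021]. Borga and Dubach [2026] prove that Luce permutations with sorted weights dominate uniform ones for a different statistic, the longest increasing subsequence.

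Two of our tools are standard: the random-order entropy argument [Radhakrishnan, 1997; Cuckler and Kahn, 2009], and the encoding of matchings by labeled Dyck paths [Flajolet, 1980]. The switches defined below descend in the Bruhat order on fixed-point-free involutions [see Can et al., 2015]. Lemma C.2 is in the spirit of the lower bound on Bruhat intervals of Hultman et al. [2009].

## 3 Notation and Algorithms

### 3.1 Notation

There are $N=2n\ge4$ columns, numbered from most to least important. A *weight vector* is a probability vector with $p_1\ge\dots\ge p_N>0$. We write $\Lambda=\ln(1/p_N)$, so that $\Lambda\ge\ln N>1$.

A *pairing* is a perfect matching of $[N]$, and a *routine* is any random pairing $M$. We ignore which column of a pair is the key, since this does not affect survival. Let $H(M)$ be the Shannon entropy in nats, and put
$$W(M)=e^{H(M)/n},$$
the effective number of choices per pair.

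Let $X_k$ be the number of pairs inside $[k]$. These are the pairs that survive cutoff $k$. The number of *broken* pairs, with exactly one column in $[k]$, is $B_k=k-2X_k$. The *depth* $d_k$ is the number of pairs $\{a<b\}$ with $a\le k\le b$. Since $|B_k-B_{k-1}|=1$,
$$d_k=\max(B_{k-1},B_k)=\tfrac12(B_{k-1}+B_k+1).$$
We summarize all cutoffs by the *mean loss* and the *geometric-mean depth*,
$$\bar B(M)=\frac1N\sum_{k=1}^N\mathbb E B_k,\qquad L(M)=\exp\Big(\frac1N\sum_{k=1}^N\mathbb E\ln d_k\Big).$$
Jensen's inequality gives $L\le\bar B+\frac12$.

A *switch* replaces two pairs $\{a,d\},\{b,c\}$ by $\{a,c\},\{b,d\}$, where $a<b$ and $c<d$. A function on pairings is *monotone* if no switch decreases it. Each $X_k$ is monotone, because a switch changes it by
$$(\mathbf 1_{a\le k}-\mathbf 1_{b\le k})(\mathbf 1_{c\le k}-\mathbf 1_{d\le k})\ge0.$$

### 3.2 Pairing by random scores

> **Algorithm 1: Score pairing**
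>
> **Input:** A weight vector $p$ and a noise distribution on $(0,\infty)$.
> 1. Draw i.i.d. noise variables $\xi_1,\dots,\xi_N$ and set $t_i=\xi_i/p_i$.
> 2. Find the permutation $\sigma$ with $t_{\sigma_1}<\dots<t_{\sigma_N}$.
>
> **Output:** The pairs $\{\sigma_{2j-1},\sigma_{2j}\}$ for $j\in[n]$.

With $\xi_i\sim\mathrm{Exp}(1)$, the permutation $\sigma$ is a weighted sample without replacement, so Algorithm 1 is **PAIR**. With $\xi_i\sim\mathrm{Unif}(0,1)$ we call it **priority pairing**. We say that the noise is *log-concave* if $\ln\xi_i$ has a log-concave density. This holds in both cases, the densities being $e^{z-e^z}$ and $e^z\mathbf 1_{z<0}$.

## 4 Limits of Pairing Routines

Section 4.1 gives the lower bound, and Section 4.2 shows that it is attained. Sections 4.3 and 4.4 compare PAIR with the best routine and with the uniform one. All proofs are in the appendices.

### 4.1 A lower bound for every routine

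The bounds are indexed by weight vectors. With the convention $1/p_0=0$, define
$$S_a=\sum_{j\ge a}p_j,\qquad G_a=\sum_{l\le a}\frac{1/p_l-1/p_{l-1}}{S_l},$$
$$\lambda_k(p)=\frac12\ln\frac{G_{k+1}}{G_k}\ \ge0,\qquad F(p)=-n-\sum_{a=1}^N\ln\big(p_a\sqrt{G_a}\big).$$
One can read $\lambda_k$ as the price of a pair broken at cutoff $k$.

**Theorem 4.1 (Lower bound).** *For every routine $M$ and every weight vector $p$,*
$$\sum_{k=1}^{N-1}\lambda_k(p)\,\mathbb E B_k(M)\ \ge\ H(M)-F(p)-2\sqrt{n\Lambda}.$$

The routine $M$ need not be related to $p$, and it need not be efficient.

### 4.2 An asymptotically optimal routine

**Theorem 4.2 (Priority pairing).** *Let $p$ be a weight vector with $\Lambda\le n$, and let $M$ be priority pairing with weights $p$. Every pairing $\pi$ satisfies*
$$\Pr[M=\pi]\le\exp\Big(-F(p)-\sum_k\lambda_k(p)B_k(\pi)+8n^{2/3}\Lambda^{1/3}\Big).$$
*Consequently,*
$$\sum_k\lambda_k(p)\,\mathbb EB_k(M)\le H(M)-F(p)+8n^{2/3}\Lambda^{1/3}.$$

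The exact maximizer of $H-\sum_k\lambda_k\mathbb EB_k$ is the Gibbs law proportional to $\exp(-\sum_k\lambda_kB_k)$. The two theorems say that one sort of independent scores does essentially as well. Intuitively, uniform scores have nested supports. The chance that $a<b$ are paired therefore nearly factors into a function of $a$ and a function of $b$. A product of such factors depends on a pairing only through $B_1,\dots,B_{N-1}$.

**Corollary 4.3 (Optimality).**

*(a) Let $p$ and $M$ be as in Theorem 4.2. If a routine $M'$ has $\mathbb EX_k(M')\ge\mathbb EX_k(M)$ for all $k$, then*
$$H(M')\le H(M)+10\,n^{2/3}\Lambda^{1/3}.$$
*In particular, $W(M')\le(1+o(1))W(M)$ when $\Lambda=o(n)$.*

*(b) Every price vector $\lambda\in[0,\infty)^{N-1}$ equals $\lambda(p)$ for a weight vector with $\Lambda\le\ln N+2\|\lambda\|_1$. Hence, if $\|\lambda\|_1=o(n)$, some priority pairing maximizes $H-\sum_k\lambda_k\mathbb EB_k$ over all routines up to $o(n)$.*

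No regularity of $p$ is needed. The weights may have ties and jumps, and their ratios may be as large as $e^{o(n)}$.

### 4.3 How far PAIR can be improved

The next result has no error term and no restriction on the weights.

**Theorem 4.4 (Factor four).**

*(a) Every routine satisfies $W\le4L\le4\bar B+2$.*

*(b) Let $M$ be a score pairing with log-concave noise and any weight vector. Then $W(M)\ge L(M)$. Hence, for every routine $M'$:*

- *if $H(M')\ge H(M)$, then $L(M')\ge L(M)/4$;*
- *if $X_k(M')$ stochastically dominates $X_k(M)$ for each $k$, then $H(M')\le H(M)+n\ln4$.*

*(c) For every $c>1/4$, there are an instance $M$ of PAIR and a routine $M'$ on the same columns with $H(M')\ge H(M)$ and $L(M')<c\,L(M)$.*

The idea behind (b) is that switches make a pairing more likely, and a deep pairing can be switched into many others. A deep pairing must therefore be unlikely.

The example for (c) has very uneven weights. For geometric weights the gap is much smaller, and we can compute it.

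**Theorem 4.5 (Geometric weights).** *Let $p_i\propto e^{-i/w}$, where $w\to\infty$ and $w\ln n=o(n)$. Then*
$$\text{PAIR:}\quad W\sim e\,w,\quad \bar B\sim w\ln2;\qquad\qquad\text{priority pairing:}\quad W\sim2w,\quad\bar B\sim w/2.$$

Thus priority pairing asymptotically attains the bound $\bar B\ge(W-2)/4$ of Theorem 4.4(a), while PAIR has $\bar B\sim(\ln2/e)W\approx0.255\,W$. Any routine with as much entropy as this instance of PAIR has at least $e/(4\ln2)-o(1)\approx0.980$ times its mean loss. Priority pairing with scale $(e/2+o(1))w$ achieves this ratio.

### 4.4 Comparison with uniform pairing

Call $p'$ *sharper* than $p$ if $p_i'/p_i$ is nonincreasing in $i$.

**Theorem 4.6 (Monotonicity).** *Fix a log-concave noise, and let $M_p$ be the score pairing with weight vector $p$. If $p'$ is sharper than $p$, then $\mathbb E\Phi(M_{p'})\ge\mathbb E\Phi(M_p)$ for every monotone $\Phi$. In particular, $X_k(M_{p'})$ stochastically dominates $X_k(M_p)$ for every $k$.*

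Every weight vector is sharper than the uniform one. Therefore both PAIR and priority pairing satisfy
$$\mathbb EX_k\ge\frac{k(k-1)}{2(2n-1)}\qquad\text{for all }n,\ k\text{ and }p.$$
For PAIR, this is the inequality left open at the end of Appendix G.2 of Ngo et al. [2026]. Stochastic domination also shows that the probability of losing every pair is at most its value under uniform pairing.

## 5 Discussion and Future Work

Measured by entropy against broken pairs, PAIR leaves only a constant factor to be gained. When $\ln(1/p_N)=o(n)$, changing its noise distribution gives an asymptotically optimal routine.

These results have limits. Entropy measures how unpredictable the pairing is beforehand. It does not give security against an adversary who inspects a released table. The error terms in Theorems 4.1 and 4.2 are small only for wide tables, whereas Theorems 4.4(a,b) and 4.6 have no error terms at any width.

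One constant remains undetermined. As $W\to\infty$, the smallest limiting value of $\bar B/W$ that PAIR can reach over all weights lies between $1/4$ and $\ln2/e$. We do not know whether geometric weights are best.

## A Two General Bounds

For a symmetric positive kernel $q$ on $[N]$ and a pairing $\pi$, write
$$q(\pi)=\prod_{\{a,b\}\in\pi}q(a,b),\qquad\operatorname{haf}(q)=\sum_\pi q(\pi).$$
Nonnegativity of relative entropy gives, for every routine,
$$H(M)\le-\mathbb E\ln q(M)+\ln\operatorname{haf}(q).\tag{1}$$

**Lemma A.1.** *If $\sum_{u\ne v}q(v,u)\le1$ and $\max_{u\ne v}q(v,u)\le\varepsilon_v$ for each $v$, then*
$$\ln\operatorname{haf}(q)\le-n+\sum_v\sqrt{\varepsilon_v}.$$

*Proof.* Draw $M$ with probability $q(M)/\operatorname{haf}(q)$. Independently, give the columns i.i.d. uniform marks $x_v\in[0,1]$.

For fixed marks, consider the following sampler. It scans the columns in increasing order of mark. It pairs each still unmatched $v$ with an unmatched $u\neq v$, chosen with probability proportional to $q(v,u)$. Call $v$ *leading* in a pairing if its mark is below its partner's. The sampler outputs $\pi$ with probability $q(\pi)/\prod_{v\text{ leading}}R_v$, where $R_v$ is the normalizing sum at $v$'s turn. The relative entropy of the law of $M$ with respect to this law is nonnegative, so
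$$\ln\operatorname{haf}(q)\le\mathbb E\sum_{v\text{ leading in }M}\ln R_v.$$

Condition on $M$ and on $x_v=x$. Then $v$ is leading with probability $1-x$. Given this, its partner is available at its turn, and every other column is available with probability $(1-x)^2$. By Jensen's inequality, $v$ contributes at most
$$\int_0^1(1-x)\ln\big(\varepsilon_v+(1-x)^2\big)\,dx=\frac12\int_0^1\ln(\varepsilon_v+y)\,dy\le-\frac12+\sqrt{\varepsilon_v}.$$
The last step uses $\ln(1+z)\le\sqrt z$ with $z=\varepsilon_v/y$. ∎

The next lemma bounds the probability of each individual pairing by a product over its pairs. We will apply it with $\ell\approx N$, so that its factor $e^{\ell/2}$ cancels the factor $e^{-n}$ of Lemma A.1.

**Lemma A.2.** *Let $t_1,\dots,t_N$ be independent with nonincreasing densities $f_i$ on $(0,\infty)$, and let $M$ pair them consecutively in sorted order. Let $h:(0,T]\to(0,\infty)$ be bounded and nonincreasing. Put $R=\sup h/h(T)$ and $\ell=\int_0^Th$. Partition $(0,T]$ into $\Gamma$ intervals $I_c$, called cells, and define*
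$$\ell_c=\int_{I_c}h,\qquad\overline K(a,b)=\sum_c\ell_c\,\sup_{I_c}\frac{f_af_b}{h^2}.$$
*Then every pairing $\pi$ satisfies*
$$\Pr\big[M=\pi,\ \max_it_i\le T\big]\le R\,\exp\big(\ell/2+\sqrt{2\ell\Gamma}\big)\,\overline K(\pi).$$

*Proof.* For $e\in\pi$, let $s_e$ be the smaller of its two scores. Sort these as $s_{(1)}<\dots<s_{(n)}$, and set $s_{(n+1)}=T$. On the event in question, the larger score of the $j$th pair lies between $s_{(j)}$ and $s_{(j+1)}$. Each pair has two possible orders, and the densities are nonincreasing. So the probability is at most
$$2^n\int_{(0,T]^n}\ \prod_{e=\{a,b\}\in\pi}f_a(s_e)f_b(s_e)\ \prod_{j=1}^n\big(s_{(j+1)}-s_{(j)}\big)\,ds.$$

Substitute $u_e=\int_0^{s_e}h$, with $u_{(n+1)}=\ell$. Since $h$ is nonincreasing,
$$s_{(j+1)}-s_{(j)}\le\frac{u_{(j+1)}-u_{(j)}}{h(s_{(j+1)})},\qquad\prod_{j=1}^n\frac1{h(s_{(j+1)})}\le R\prod_{e}\frac1{h(s_e)}.$$
The Jacobian supplies a second factor $\prod_e1/h(s_e)$. The probability is therefore at most
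$$2^nR\int_{(0,\ell]^n}\ \prod_{e=\{a,b\}\in\pi}\frac{f_af_b}{h^2}(s_e)\ \prod_{j=1}^n\big(u_{(j+1)}-u_{(j)}\big)\,du.$$

Split this integral according to the cell containing each $s_e$, and replace $f_af_b/h^2$ by its supremum on that cell. It remains to show that
$$2^n\,\mathbb E\prod_{j=1}^n\big(u_{(j+1)}-u_{(j)}\big)\le\exp\big(\ell/2+\sqrt{2\ell\Gamma}\big)\tag{2}$$
whenever the $u_e$ are independent and each is uniform on the image of a prescribed cell.

Suppose that $\gamma\le\Gamma$ cells are occupied. A cell containing $r+1$ points has $r$ spacings between its own points. For $r\ge1$, the Dirichlet moment formula gives their expected product as
$$\ell_c^{\,r}\frac{(r+1)!}{(2r+1)!}\le\ell_c^{\,r}\frac{r!}{(2r)!}\le\Big(\frac{e\,\ell_c}{4r}\Big)^r\le2^{-r}e^{\ell_c/2}.$$
Here we used $\ln\frac{(2r)!}{r!}\ge\int_r^{2r}\ln x\,dx=r\ln(4r/e)$ and $(ex/r)^r\le e^x$. The final bound also holds for $r=0$.

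Different cells are independent, and their values of $r$ sum to $n-\gamma$. The other $\gamma$ spacings have sum at most $\ell$, so their product is always at most $(\ell/\gamma)^\gamma$. The left side of (2) is thus at most $e^{\ell/2}(2\ell/\gamma)^\gamma$. Now (2) follows from $\ln x\le\sqrt x$. ∎

## B Proofs of the Optimal Trade-off

Fix a weight vector $p$. The scores of priority pairing have densities $f_i=p_i\mathbf 1_{(0,1/p_i]}$. On $(0,T]$, with $T=1/p_N$, define
$$h=\sum_if_i,\qquad G(t)=\int_0^t\frac{ds}{h(s)}.$$
Then $h=S_l$ on $(1/p_{l-1},1/p_l]$, so $G(1/p_a)=G_a$. Set
$$K(a,b)=\int_0^T\frac{f_af_b}{h}=p_ap_b\,G_{\min(a,b)}.$$

For $a<b$ we have
$$\ln K(a,b)=\ln\big(p_a\sqrt{G_a}\big)+\ln\big(p_b\sqrt{G_b}\big)-\sum_{a\le k<b}\lambda_k(p).$$
Summing over the pairs of any pairing $\pi$ gives
$$-\ln K(\pi)=n+F(p)+\sum_k\lambda_k(p)B_k(\pi).\tag{3}$$

**Proof of Theorem 4.1.** Each row of $K$ sums to $\int f_a=1$. On the support of $f_a$ we have $h\ge S_a$, so $K(a,b)\le\varepsilon_a:=p_a/S_a$ for every $b$. For $a<N$,
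$$\varepsilon_a\le-\ln(1-\varepsilon_a)=\ln(S_a/S_{a+1}).$$
Hence $\sum_a\varepsilon_a\le\Lambda+1\le2\Lambda$. Lemma A.1 and the Cauchy–Schwarz inequality give $\ln\operatorname{haf}(K)\le-n+2\sqrt{n\Lambda}$. Combine this with (1) and (3). ∎

**Proof of Theorem 4.2.** We apply Lemma A.2 with the function $h$ above. Here $\ell=N$ and $R\le e^\Lambda$, and all scores are at most $T$. Put $\delta=(\Lambda/n)^{1/3}\le1$.

Take $(0,1/p_1]$ as the first cell. On it $h=1$. On $(1/p_1,T]$, both $G$ and $h^{-2}$ are nondecreasing with values in $[1,p_N^{-2}]$. Partition this interval according to the value of $\lfloor\delta^{-1}\ln(G/h^2)\rfloor$. On each resulting cell, $G$ and $h^{-2}$ each vary by a factor of at most $e^\delta$. In total,
$$\Gamma\le4\Lambda/\delta+2\le6\Lambda/\delta=6n\delta^2.$$

Let $a<b$, and let $t^*$ be the right endpoint of the cell containing $1/p_a$. Then $G(t^*)\le e^\delta G_a$. For the first cell this holds because $t^*=1/p_a$, and for the others it follows from the construction and the continuity of $G$. Since $f_a$ vanishes on all later cells,
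$$\overline K(a,b)\le e^\delta p_ap_b\int_0^{t^*}\frac{h}{h^2}=e^\delta p_ap_b\,G(t^*)\le e^{2\delta}K(a,b).$$

Using $\Lambda=n\delta^3\le n\delta$, Lemma A.2 now gives
$$\ln\Pr[M=\pi]\le\Lambda+n+\sqrt{24}\,n\delta+2n\delta+\ln K(\pi)\le n+8n\delta+\ln K(\pi).$$
By (3), this is the first claim. Averaging over $\pi$ with the law of $M$ gives the second. ∎

**Proof of Corollary 4.3.** For $\Lambda\le n$ we have $\sqrt{n\Lambda}\le n^{2/3}\Lambda^{1/3}$. Theorems 4.1 and 4.2 therefore give, for every routine $M'$,
$$H(M')-\sum_k\lambda_k(p)\mathbb EB_k(M')\le H(M)-\sum_k\lambda_k(p)\mathbb EB_k(M)+10n^{2/3}\Lambda^{1/3}.\tag{4}$$
Part (a) follows because $\lambda_k(p)\ge0$ and $B_k=k-2X_k$.

For (b), put $\mu_0=0$ and $\mu_a=\exp(2\sum_{k<a}\lambda_k)$ for $a\in[N]$. Consider the function
$$\frac12\sum_{a,b}\mu_{\min(a,b)}v_av_b-\sum_a\ln v_a$$
on $(0,\infty)^N$. It is at least $\sum_a(v_a^2/2-\ln v_a)$, so it attains its minimum. At a minimizer, $1/v_a=\sum_b\mu_{\min(a,b)}v_b$. With $1/v_0=0$, it follows that
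$$\frac1{v_a}-\frac1{v_{a-1}}=(\mu_a-\mu_{a-1})\sum_{b\ge a}v_b\ \ge0.$$

Let $V=\sum_av_a$. Then $p=v/V$ is a weight vector with $G_a=V^2\mu_a$, and so $\lambda(p)=\lambda$. Also $1/v_1=V$ and $1/v_N\le\mu_NV$. Thus $p_N\ge p_1/\mu_N\ge1/(N\mu_N)$, which is the stated bound on $\Lambda$. The last assertion follows from (4). ∎

## C Proofs for PAIR

For a score pairing with log-concave noise, the log-score $\ln t_i$ has density $g_i(u)=g(u-\theta_i)$. Here $g$ is log-concave and $\theta_i=-\ln p_i$ is nondecreasing in $i$. Concavity of $\ln g$ gives
$$g_a(u)g_b(u')\ge g_a(u')g_b(u)\qquad\text{for }a<b\text{ and }u<u'.\tag{5}$$

### C.1 Arbitrary weights

Call the smaller column of each pair its *opener* and the larger its *closer*. Let $C(\pi)$ be the number of pairings with the same openers as $\pi$. Scanning from left to right, a closer $k$ chooses among $B_{k-1}=d_k$ unmatched openers. The path $(B_k)$ crosses each level as often upward as downward. Therefore
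$$C(\pi)=\prod_{k\text{ closer}}d_k=\prod_{k=1}^N\sqrt{d_k},\qquad\mathbb E\ln C(M)=n\ln L(M).\tag{6}$$

**Lemma C.1.** *For a score pairing $M$ with log-concave noise, the function $\pi\mapsto\Pr[M=\pi]$ is monotone.*

*Proof.* Let a switch turn $\pi\ni\{a,d\},\{b,c\}$ into $\pi'\ni\{a,c\},\{b,d\}$. Let $E$ be the set of log-score vectors $u$ that produce $\pi'$ and have $u_a<u_b$. Pairs occupy consecutive positions, so $u_c<u_d$ on $E$.

Up to null sets, the event $M=\pi'$ is the disjoint union of $E$ and its image under performing both exchanges $u_a\leftrightarrow u_b$ and $u_c\leftrightarrow u_d$. The event $M=\pi$ is the disjoint union of the images of $E$ under the two single exchanges. Hence $\Pr[M=\pi']-\Pr[M=\pi]$ equals
$$\int_E\big[g_a(u_a)g_b(u_b)-g_a(u_b)g_b(u_a)\big]\big[g_c(u_c)g_d(u_d)-g_c(u_d)g_d(u_c)\big]\prod_{i\ne a,b,c,d}g_i(u_i)\,du.$$
Both brackets are nonnegative by (5). ∎

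**Lemma C.2.** *Let $\Phi\ge0$ be a monotone function on the pairings of a linearly ordered set. Then $C(\pi)\Phi(\pi)\le\sum_\rho\Phi(\rho)$ for every $\pi$.*

*Proof.* We use induction on the number of pairs. The empty case is trivial. Let $r+1$ be the first closer of $\pi$, so that $1,\dots,r$ are openers. For each $v\in\{2,\dots,r+1\}$ we construct a pairing $\pi_v$ containing $\{1,v\}$.

If $\{1,r+1\}\in\pi$, let $\pi_{r+1}=\pi$. Otherwise $\pi$ contains $\{1,y\}$ and $\{x,r+1\}$ with $1<x\le r$ and $y>r+1$. Replace them by $\{1,r+1\}$ and $\{x,y\}$ to obtain $\pi_{r+1}$. This is a switch, and it preserves the openers.

For $2\le v\le r$, the pairing $\pi_{r+1}$ contains $\{v,y\}$ for some $y>r+1$. Replace $\{1,r+1\},\{v,y\}$ by $\{1,v\},\{r+1,y\}$ to obtain $\pi_v$. This is the switch with $(a,b,c,d)=(1,y,v,r+1)$.

Thus $\Phi(\pi_v)\ge\Phi(\pi)$ for all $r$ values of $v$. After $\{1,v\}$ is deleted from $\pi_v$, its opener/closer sequence is that of $\pi$ with the first opener and first closer removed. The depths of the later closers are unchanged, so $C(\pi_v\setminus\{\{1,v\}\})=C(\pi)/r$.

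The restriction of $\Phi$ to pairings containing $\{1,v\}$ is monotone in the remaining pairs. By induction,
$$\sum_{\rho\ni\{1,v\}}\Phi(\rho)\ge\frac{C(\pi)}r\,\Phi(\pi).$$
These $r$ families of pairings are disjoint, so summing over $v$ completes the proof. ∎

**Proof of Theorem 4.4(a,b).** Let $O$ be the set of openers of a routine $M$. It takes at most $4^n$ values. By (6),
$$H(M)=H(O)+H(M\mid O)\le n\ln4+n\ln L(M).$$
Together with $L\le\bar B+\frac12$, this proves (a).

For (b), Lemmas C.1 and C.2 give $\Pr[M=\pi]\le1/C(\pi)$. By (6), $H(M)\ge n\ln L(M)$. If $H(M')\ge H(M)$, then $4L(M')\ge W(M')\ge W(M)\ge L(M)$.

For the last assertion, fix $k$ and an integer $j$. Let $k'\in\{k-1,k\}$ have the parity of $j$. Since $B_{k'}\equiv j\pmod2$ and $|B_k-B_{k-1}|=1$, we have $d_k\ge j$ if and only if $B_{k'}\ge j$. The hypothesis therefore makes each $d_k(M')$ stochastically at most $d_k(M)$. Hence $W(M')\le4L(M')\le4L(M)\le4W(M)$. ∎

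### C.2 Geometric weights

**Proof of Theorem 4.5.** We treat both routines together. Rescaling the weights does not change the pairing, so take $p_i=e^{-i/w}$. The score density $f_i(t)$ is $p_ie^{-p_it}$ for PAIR and $p_i\mathbf 1_{t\le1/p_i}$ for priority pairing. Direct integration gives
$$q(a,b):=\frac1w\int_0^\infty t\,f_a(t)f_b(t)\,dt=\frac1w\,\varphi\Big(\frac{a-b}w\Big),$$
where $\varphi$ is the logistic or the Laplace density:

| | $\varphi(x)$ | $\int\lvert x\rvert\varphi$ | $-\int\varphi\ln\varphi$ |
|---|---|---|---|
| PAIR | $e^x/(1+e^x)^2$ | $2\ln2$ | $2$ |
| Priority pairing | $e^{-\lvert x\rvert}/2$ | $1$ | $1+\ln2$ |

In both cases $\frac14e^{-|x|}\le\varphi(x)\le e^{-|x|}$.

*Step 1: a pointwise bound.* Apply Lemma A.2 with $T=ne^{N/w}$ and $h(t)=w/\max(t,1/n)$. Then
$$R=n^2e^{N/w}=e^{o(n)},\qquad\ell=N+w+2w\ln n=N+o(n).$$
The event $\mathcal G=\{\max_it_i\le T\}$ fails with probability at most $Ne^{-n}$. Take $(0,1/n]$ as the first cell, and split the rest into $O(n/\sqrt w)=o(n)$ cells with $\ell_c\le\sqrt w$.

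The first cell contributes at most $p_ap_b/(wn^2)\le4q(a,b)/n^2$ to $\overline K(a,b)$. On the other cells, $f_af_b/h^2=t^2f_af_b/w^2$. This function is unimodal with maximum at most $2q(a,b)/w$, so its total variation is at most $4q(a,b)/w$. Its integral against $h(t)\,dt$ is at most $q(a,b)$. The upper sum over these cells exceeds that integral by at most $\sqrt w$ times the total variation. Hence
$$\overline K(a,b)\le\big(1+4/\sqrt w+4/n^2\big)\,q(a,b).$$
Uniformly in $\pi$, we obtain
$$\Pr[M=\pi\mid\mathcal G]\le e^{n+o(n)}q(\pi).\tag{7}$$

*Step 2: averages over pairs.* Let $\psi(x)$ be $|x|$ or $-\ln\varphi(x)$, and put
$$\Psi=\sum_{\{a,b\}\in M}\psi\Big(\frac{a-b}w\Big).$$
Fix $|\beta|\le\frac12$. The function $\varphi e^{\beta\psi}$ is continuous and is $O(e^{-|x|/2})$. Therefore
$$Z_w(\beta):=\frac1w\sum_{j\in\mathbb Z}\big(\varphi e^{\beta\psi}\big)(j/w)\ \longrightarrow\ Z(\beta):=\int\varphi e^{\beta\psi}.$$

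Let $q_\beta(a,b)=q(a,b)e^{\beta\psi((a-b)/w)}$. The kernel $q_\beta/Z_w(\beta)$ has row sums at most $1$ and entries $O(1/w)$. Lemma A.1 gives
$$\operatorname{haf}(q_\beta)\le e^{-n+o(n)}Z(\beta)^n.\tag{8}$$
By (7), (8) and Jensen's inequality,
$$\beta\,\mathbb E[\Psi\mid\mathcal G]\le\ln\mathbb E\big[e^{\beta\Psi}\mid\mathcal G\big]\le n\ln Z(\beta)+o(n).$$
Since $0\le\Psi=O(n^2)$, removing the conditioning changes the expectation by $o(1)$. Divide by $n\beta$, let $n\to\infty$, and then let $\beta\to0$ from each side. As $Z(0)=1$, we get
$$\mathbb E\Psi/n\ \longrightarrow\ Z'(0)=\int\psi\varphi.\tag{9}$$

*Step 3: loss and entropy.* We have $\sum_kB_k=\sum_{\{a,b\}\in M}|a-b|$. So (9) gives $\bar B\sim\frac w2\int|x|\varphi$.

Inequality (1), with (8) at $\beta=0$, gives $H(M)\le-\mathbb E\ln q(M)-n+o(n)$. Conversely, $H(M)$ is at least $\Pr[\mathcal G]$ times the entropy of $M$ conditioned on $\mathcal G$. By (7), this gives the reverse inequality up to $o(n)$. Applying (9) with $\psi=-\ln\varphi$,
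$$\frac{H(M)}n=\ln w-\int\varphi\ln\varphi-1+o(1).$$
The values in the table complete the proof. ∎

**Proof of Theorem 4.4(c).** Let $n$ be large and put $s=2\lfloor n/\sqrt{\ln n}\rfloor$. Run PAIR with weights proportional to $(1,\dots,1,\eta,\eta^2,\dots)$, where there are $s$ ones. As $\eta\to0$, its law converges to that of a routine which pairs $[s]$ uniformly and pairs the other columns consecutively.

The limiting routine has entropy $\ln((s-1)!!)$, so $\ln W\sim\sqrt{\ln n}$. It is uniform given its openers, and $H(O)\le s\ln2=o(n)$. By (6), it has $L\sim W$. Both quantities are continuous in the law. Thus, for $\eta=\eta(n)$ small enough, the same asymptotics hold for the PAIR instance $M$ itself.

Fix $c'\in(1/4,c)$, and let $M'$ be priority pairing with geometric weights of scale $w=2c'W(M)$. Theorem 4.5 applies, since $w\to\infty$ and $w=n^{o(1)}$. It gives
$$W(M')\sim4c'\,W(M),\qquad L(M')\le\bar B(M')+\tfrac12\sim c'\,L(M).$$
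Both required inequalities hold for large $n$. ∎

## D Proof of Monotonicity

**Proof of Theorem 4.6.** Put $v_i=\ln(p_i/p_i')$, which is nondecreasing in $i$. For $s\in[0,1]$, let $\theta_i(s)=-\ln p_i+sv_i$. This path leads from $p$ to $p'$. Each $\theta(s)$ is nondecreasing, so (5) holds all along it.

Let $P_s(\sigma)$ be the probability of the ranking $\sigma$. It depends on $\theta$ only through the gaps $\theta_{\sigma_{l+1}}-\theta_{\sigma_l}$. Increasing the $l$th gap alone shifts the last $N-l$ log-scores together, which affects only the comparison between positions $l$ and $l+1$. The partial derivative in this gap is therefore the $(N-1)$-dimensional integral
$$D_l(\sigma)=\int_{u_1<\dots<u_l=u_{l+1}<\dots<u_N}\ \prod_{r=1}^Ng_{\sigma_r}(u_r)\ \prod_{r\ne l+1}du_r.$$
A log-concave density is bounded and almost everywhere continuous. Writing $D_l$ as an expectation over the noise variables other than that of $\sigma_{l+1}$, dominated convergence shows that it is continuous in $\theta$. So the chain rule applies. With $\pi(\sigma)$ denoting the pairing produced by $\sigma$,
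$$\frac d{ds}\sum_\sigma P_s(\sigma)\Phi(\pi(\sigma))=\sum_{l=1}^{N-1}\sum_\sigma\big(v_{\sigma_{l+1}}-v_{\sigma_l}\big)\,D_l(\sigma)\,\Phi(\pi(\sigma)).\tag{10}$$

Exchanging positions $l$ and $l+1$ leaves $D_l$ unchanged. If $l$ is odd, it also leaves the pairing unchanged, so the inner sum in (10) cancels.

Now let $l$ be even. Fix the columns outside positions $l-1,\dots,l+2$, the two columns $i<j$ in positions $l,l+1$, and the two columns $x<y$ in positions $l-1,l+2$. This leaves four rankings:
$$x\,i\,j\,y,\qquad x\,j\,i\,y,\qquad y\,i\,j\,x,\qquad y\,j\,i\,x.$$
The first two share a value $D^+$ of $D_l$, and the last two share a value $D^-$. Applying (5) to $x<y$ at $u_{l-1}<u_{l+2}$ gives $D^+\ge D^-$.

The first and fourth rankings produce the pairs $\{x,i\},\{y,j\}$; call the corresponding value $\Phi^+$. The other two produce $\{x,j\},\{y,i\}$, with value $\Phi^-$. A switch leads from the latter pairing to the former, so $\Phi^+\ge\Phi^-$. The four rankings together contribute
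$$(v_j-v_i)\,(D^+-D^-)\,(\Phi^+-\Phi^-)\ \ge\ 0$$
to (10).

Integrating over $s\in[0,1]$ gives $\mathbb E\Phi(M_{p'})\ge\mathbb E\Phi(M_p)$. Taking $\Phi=\mathbf 1\{X_k\ge r\}$ for each $r$ gives the stochastic domination. ∎
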